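# Stability in Many Measures: a Decision Procedure for Implications between ISS-Type Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Input to state stability (ISS) has given rise to many stability and detectability notions. Ingalls, Sontag and Wang introduced several which involve three measures of a trajectory, among them measurement to error stability (MES) and stability in three measures (SIT), and determined how they are related. Such relationships have so far been settled one at a time.

This paper shows that they can be settled by an algorithm, for any number of continuous measures. The hypotheses are any finite list of *standard estimates*, a class which contains SIT, output to state stability, Lagrange-type bounds, reachability bounds, and MES accompanied by a reachability bound. The conclusion is taken from a much larger language of gain inequalities. We decide whether the implication holds for all systems. When it fails, it fails for a smooth planar differential equation with locally Lipschitz measures, which need not be proper. We also show that the problem is undecidable if the hypotheses are taken from the larger language.

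## 1 Introduction

Since the introduction of *input to state stability* [19], it has been customary to define stability properties by estimates in which unspecified comparison functions relate the sizes of various signals. Varying the signals and their roles leads to notions of output stability [21] and of detectability [10].

Ingalls, Sontag and Wang [9] considered three measures at once: an error, a measurement, and the magnitude of the state. They introduced the partial detectability notion MES, and the notion SIT, in which the error must decay only while it dominates the measurement. The relationships between these are delicate. MES implies SIT by a small-gain argument over infinitely many scales. Under a relative boundedness property, SIT implies MES by an argument which uses the continuity of trajectories. Without that property, a growing spiral is a counterexample.

Working out such relationships is a substantial part of the literature; see [10, 21] and, for abstract and infinite-dimensional systems, [1, 4, 16]. Each additional measure multiplies the number of questions. Bushaw [3] and Habets and Peiffer [7] organized large families of classical stability concepts by their logical form, but we know of no earlier procedure which decides implications between ISS-type estimates.

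We give such a procedure (Theorem 2 and Corollary 5.1). It accepts any finite list of hypotheses of the four forms in Definition 3.3, and any conclusion expressible as in Definition 3.1. A positive answer is valid for every system whose measures are continuous along trajectories, in any dimension. A negative answer is witnessed by a planar differential equation. As in the theory of stability in two measures [11, 22], the measures are not required to be proper. Some restriction on the hypotheses is necessary, since without one the problem is undecidable (Theorem 3).

The proof rests on a decidability theorem for machines which compare real registers through unknown gains (Theorem 1). Its method comes from the limitedness problem for distance automata, solved by Hashiguchi [8] and treated algebraically by Leung [13] and Simon [18]. From that work, and from Colcombet's theory of cost functions [5], we take three ideas: to compute modulo unspecified monotone functions, to iterate idempotents, and to descend through the ideals of a finite semigroup. Composition of graphs of inequalities appears in [6, 12], and a related logic is studied in [2]. The new difficulty is that the number of iterations of a loop is bounded both above and below in terms of the stored values. An iterated idempotent therefore has several possible outcomes, which are determined in Proposition 6.3.

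## 2 Basic Definitions and Notations

Fix $k\ge1$. A *signal* is a continuous map $m=(m_1,\dots,m_k):[0,t]\to\mathbb R^k_{\ge0}$, where $0\le t<\infty$. Its components are called *measures*. A *segment* of a signal is a restriction to a closed subinterval, shifted to start at time zero. A *system* is a set of signals which contains all segments of its members.

For instance, a differential inclusion $\dot x\in F(x)$ with continuous maps $m_i:\mathbb R^n\to\mathbb R_{\ge0}$ defines a system. The setting of [9] is the case of three measures $|h|$, $|g|$, $\omega$, with $\omega$ proper and the inclusion locally Lipschitz and forward complete. The norm of a continuous input can also serve as a measure.

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A *gain* is a function $\gamma\in\mathcal K_\infty$ with $\gamma(r)\ge r$. We set $\gamma(\infty)=\infty$ and $1/0=\infty$. Powers of functions denote iterates, $\|p\|$ is the maximum of $p$ on $[0,t]$, and $\mathbb N$ contains $0$.

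We use two standard facts. The first is Proposition 7 of [20], and the second is the usual construction of a $\mathcal{KL}$ bound (see [14]).

**Lemma 2.1** For each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-t}$. □

**Lemma 2.2** Suppose a set of nonnegative triples $(a,s,t)$ satisfies $a\le\gamma(s)$ for some gain $\gamma$. Suppose also that for all $R,\varepsilon>0$ there is $T$ such that $s\le R$ and $t\ge T$ imply $a\le\varepsilon$. Then $a\le\beta(s,t)$ on this set for some $\beta\in\mathcal{KL}$. □

### 2.1 Finite Semigroups

In a finite semigroup, $A$ is *below* $B$ if $A=XBY$, where either of $X,Y$ may be omitted. It is *strictly below* $B$ if in addition $B$ is not below $A$.

**Lemma 2.3** If $E$ is idempotent, $A=EAE$, and $A$ is not strictly below $E$, then some positive power of $A$ equals $E$.

*Proof.* From $E=XAY$ we get $E=(EXE)A(EYE)$. The elements $EZE$ form a finite monoid with identity $E$, and in a finite monoid every factor of the identity is a unit. ∎

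**Lemma 2.4** (Simon [17]) For each finite semigroup there is an integer $h$ such that every nonempty word in its elements has a factorization tree of height at most $h$. Here the leaves are the letters, and each internal node has either two children, or children whose products all equal the same idempotent. □

## 3 Stability and Detectability Properties

A *combined measure* is an expression formed from $m_1,\dots,m_k$ and the constant $1$ by $\max$ and $\min$. The *quantities* of a signal on $[0,t]$ are
$$1+t,\qquad p(0),\qquad p(t),\qquad \max_{[0,t]}p,\qquad \min_{[0,t]}p,$$
where $p$ is a combined measure, together with their reciprocals.

**Definition 3.1** A *property* is a finite expression formed by "and" and "or" from statements of two kinds:

- $A\le\gamma(B)$, where $A,B$ are quantities;
- $p(s)\le\gamma(q(s))$ for some $s\in[0,t]$, where $p,q$ are combined measures.

A system *satisfies* the property if there is one gain $\gamma$ for which it is true of all signals of the system.

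Enlarging $\gamma$ weakens a property, so nothing is lost by using a single gain. Inequalities between maxima or minima of quantities can be expanded into this form. So can $\mathcal{KL}$ bounds.

**Lemma 3.2** For each $\beta\in\mathcal{KL}$, the inequality $a\le\beta(s,t)$ implies
$$a\le\gamma(s)\quad\text{and}\quad 1+t\le\gamma(\max\{s,1/a\}) \tag{1}$$
for a gain $\gamma$ depending only on $\beta$. Conversely, (1) implies a $\mathcal{KL}$ bound depending only on $\gamma$.

*Proof.* For $a>0$, Lemma 2.1 gives $a\le\alpha_1^{-1}(\alpha_2(s))$ and
$$1+t\le\alpha_2(s)/\alpha_1(a)\le\big(\max\{\alpha_2(s),1/\alpha_1(a)\}\big)^2 .$$
The converse follows from Lemma 2.2. ∎

We may therefore use $\mathcal{KL}$ terms freely in writing properties.

**Definition 3.3** A *guard* is a finite, possibly empty, list of pairs $(p,q)$ of combined measures. A *standard estimate* asserts that, whenever $p(s)>\gamma(q(s))$ for all pairs in its guard and all $s\in[0,t]$, a specified one of the following holds:

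- **(E1)** $y(t)\le\gamma(\max\{v(0),\|w\|\})$;
- **(E2)** $y(t)\le\gamma(\max\{1+t,v(0),\|w\|\})$;
- **(E3)** $y(t)\le\beta(v(0),t)$;
- **(E4)** $y(t)\le\max\{\beta(v(0),t),\gamma(\|w\|)\}$ and $v(t)\le\gamma(\max\{1+t,v(0),\|w\|\})$.

Here $y,v,w$ are combined measures, and $w$ may be omitted in (E1) and (E2). We require that $y$, and the first member $p$ of each guard pair, vanish when all the $m_i$ do.

The second inequality in (E4) is a reachability bound. It follows from the first when $v=y$. It holds automatically for $v=\omega$ in the setting of [9], by Lemma 2.9 of that paper. Some familiar standard estimates are listed below, with $\eta=|h|$ the error, $\zeta=|g|$ the measurement, and $\upsilon$ the norm of a continuous input.

| Notion | Form | $y$ | $v$ | $w$ | Guard |
|---|---|---|---|---|---|
| MES | E4 | $\eta$ | $\omega$ | $\zeta$ | none |
| SIT, for some gain | E3 | $\eta$ | $\omega$ | none | $(\eta,\zeta)$ |
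| RMEB of [9] | E1 | $\eta$ | $\eta$ | $\zeta$ | $(\eta,\zeta)$ |
| REB of [9] | E1 | $\eta$ | $\eta$ | none | $(\eta,\zeta)$ |
| ISS | E4 | $\omega$ | $\omega$ | $\upsilon$ | none |
| Output to state stability | E4 | $\omega$ | $\omega$ | $\zeta$ | none |
| Input-output to state stability | E4 | $\omega$ | $\omega$ | $\max\{\upsilon,\zeta\}$ | none |
| Input to output stability | E4 | $\eta$ | $\omega$ | $\upsilon$ | none |
| Output-Lagrange stability | E1 | $\eta$ | $\eta$ | $\upsilon$ | none |
| Bounded reachable sets | E2 | $\omega$ | $\omega$ | $\upsilon$ | none |

Practical versions are obtained by replacing $w$ with $\max\{w,1\}$. Local stability is obtained by replacing $y$ with $\min\{y,1\}$ in (E1).

## 4 Gain Automata

**Definition 4.1** A *gain automaton* has finitely many registers with values in $(0,\infty)$, an initial condition, a step condition and a final condition. The step condition relates the current values to the next ones, which are written with primes. Each condition is formed by "and" and "or" from tests
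$$a\le b,\qquad 2a\le b,\qquad a\le\gamma(b),\qquad a>\Gamma(b).$$
Here $a,b$ are register values or $1$, and reciprocals are allowed in the last two tests.

A *run* is a finite sequence of register vectors, with at least one step, which meets these conditions. The automaton is *feasible* if there is a gain $\gamma$ such that, for every gain $\Gamma$, it has a run.

Boolean flags are available, since a register can be tested by $a\le1$ or by $2\le a$.

**Example 4.2** The automaton which starts at $r=1$, steps by $r'\le\gamma(r)$, and ends with $r>\Gamma(1)$ is feasible, because bounded losses accumulate. This is the mechanism of the spiral in [9].

Now add a register $z\ge1$ which steps by $z>\Gamma(z')$, and require the final $r$ to exceed $\Gamma(z_0)$, where $z_0$ is a stored copy of the initial $z$. For $\Gamma\ge2\,\mathrm{id}$ there are at most $\log_2z_0$ steps, so $r$ is bounded in terms of $\gamma$ and $z_0$. The automaton is no longer feasible. This is the mechanism of a small-gain argument. □

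**Theorem 1** *Feasibility of a gain automaton is decidable, in time exponential in a polynomial of its size. A feasible automaton remains feasible when its registers are restricted to integer powers of $2$.*

The proof is given in Section 6.

## 5 Relationships between Notions

We say that a list $H$ of properties *implies* a property $C$ if every system which satisfies $H$ satisfies $C$.

**Theorem 2** *Let $H$ be a finite list of standard estimates and let $C$ be any property. One can construct, in polynomial time, a gain automaton $\mathcal M$ such that the following are equivalent.*

1. *$H$ implies $C$.*
2. *For every choice of locally Lipschitz measures $m_i:\mathbb R^2\to\mathbb R_{\ge0}$, if the forward complete equation*
$$\dot x_1=e^{-x_1},\qquad \dot x_2=0 \tag{2}$$
*satisfies $H$, then it satisfies $C$.*
3. *$\mathcal M$ is not feasible.*

**Corollary 5.1** *It is decidable, in exponential time, whether a finite list of standard estimates implies a given property. The answer is the same for all systems as for forward complete, locally Lipschitz differential inclusions with locally Lipschitz, not necessarily proper, measures.* □

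**Theorem 3** *It is undecidable whether a finite list of arbitrary properties implies a given property.*

### 5.1 Proofs

A *sampled signal* is a sequence $(t_j,m(j))$, $0\le j\le n$, with $m(j)\in(0,\infty)^k$, $t_0=0$ and $t_{j+1}-t_j\in\{0,1\}$. A step with $t_{j+1}=t_j+1$ is a *tick*. Segments and properties are interpreted in the obvious way. Two numbers are *within* $\gamma$ if each is at most $\gamma$ of the other. For vectors this is understood componentwise.

**Lemma 5.2** $H$ fails to imply $C$ if and only if there is a gain $\gamma$ such that, for every gain $\Gamma$, some sampled signal has these three features:

- consecutive values are within $\gamma$;
- all its segments satisfy $H$ with $\gamma$;
- it violates $C$ with $\Gamma$.

*Proof.* We begin with an observation. Call two signals, sampled or not, *$\phi$-close* if their initial values, final values and quantities $1+t$ are within $\phi$, and every value of either is within $\phi$ of some value of the other. A property which holds for one with $\gamma$ then holds for the other with $\psi\circ\gamma\circ\psi$, where
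$$\psi(r)=\max\{\phi(r),1/\phi^{-1}(1/r)\}.$$

Suppose a system satisfies $H$ with $\gamma$ and does not satisfy $C$. Given $\Gamma$, choose a signal violating $C$ with $\Gamma$, and replace each $m_i$ by $\max\{m_i,\varepsilon\}$. For small $\varepsilon$, this truncates every quantity of every segment to $[\varepsilon,1/\varepsilon]$, which preserves inequalities $A\le\gamma(B)$. The violation also persists for small $\varepsilon$, since it consists of strict inequalities on a compact interval.

Sample the new signal at times $s_j$, including the endpoints and at most one unit apart, so that each measure varies by a factor at most $2$ between samples. Put $t_j=\lfloor s_j\rfloor$. Each sampled segment is $2\,\mathrm{id}$-close to a continuous one, and the observation applies.

Conversely, interpolate the sampled signals linearly, giving duration $1$ to ticks and $1/n$ to the other steps. Each segment of an interpolant is $\phi$-close to a sampled segment, with $\phi$ depending only on $\gamma$. The same is true of the whole signals. The interpolants and their segments thus form a system which satisfies $H$ and not $C$. ∎

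The main step is to check a standard estimate on all segments at once, using finitely many registers. The automaton holds the current sample, and uses a flag to declare some samples *excused*. An excused sample must satisfy $p\le\gamma(q)$ for some guard pair.

The conditions below, called the *monitor* of the estimate, are imposed at unexcused samples and at steps between two such samples. We write $V=\gamma(v)$ and $W=\gamma(w)$, and drop $W$ when $w$ is omitted. In every case we require $y\le\gamma(r)$.

- **(E1)** $r\le\max\{V,W\}$ and $r'\le\max\{r,W'\}$.
- **(E2)** $r\le\max\{\gamma(1),V,W\}$. At ticks $r'\le\max\{\gamma(r),W'\}$, and at other steps $r'\le\max\{r,W'\}$.
- **(E3)** $r\le V$ and $r'\le r$, with $2r'\le r$ at ticks.
- **(E4)** The reachability bound has its own monitor of type (E2). For the first inequality we impose the conditions of (E1), and use two more registers with $r\le\max\{c,z\}$ and $c\le V$. Each step must be one of the following:
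  - a *continuation*: $z\le c$, $z'\le\max\{z,W'\}$ and $c'\le c$, with $2c'\le c$ at ticks;
  - a *restart*: $c\le z$ and $z'\le W'$.

**Lemma 5.3** If all segments of a sampled signal satisfy a standard estimate, then the conditions of its monitor can be met along the signal, and conversely. In each direction the resulting gain depends only on the given one.

*Proof.* Write $w_{jl}$ for the maximum of $w$ over the samples $j,\dots,l$.

Suppose the estimate holds with $\gamma$. Excuse exactly the samples at which the guard fails. At an unexcused sample $l$, let $r_l$ be the minimum, over $j\le l$ in the same unexcused stretch, of
$$\begin{array}{ll}
\text{(E1)}\ \ \max\{v_j,w_{jl}\}, &\quad \text{(E2)}\ \ \max\{1+t_l-t_j,v_j,w_{jl}\},\\[2pt]
\text{(E3)}\ \ \alpha(v_j)2^{t_j-t_l}, &\quad \text{(E4)}\ \ \max\{\alpha(v_j)2^{t_j-t_l},\alpha(w_{jl})\}.
\end{array}$$
Here $\alpha=\max\{\alpha_2,\alpha_1\circ\gamma\}$, with $\alpha_1,\alpha_2$ from Lemma 2.1.

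For (E4), put $c_l=\min_j\alpha(v_j)2^{t_j-t_l}$ and $z_l=\max_j\alpha(w_j)$. In these, $j$ ranges over the samples since the last restart, or since the stretch began if there has been none. Restart exactly when $c<z$. All conditions of the monitor then hold for any gain exceeding $\gamma$, $\alpha$, $\alpha_1^{-1}$ and $2\,\mathrm{id}$.

Conversely, suppose the monitor conditions hold with $\gamma$, and the guard holds with $\gamma$ on the samples $j,\dots,l$. None of these is excused. With $t=t_l-t_j$, induction bounds $r_l$ in the first three cases by
$$\gamma(\max\{v_j,w_{jl}\}),\qquad \gamma^{t+1}(\max\{1,v_j,w_{jl}\}),\qquad 2^{-t}\gamma(v_j),$$
respectively. These give (E1)–(E3), and also the reachability bound in (E4).

For the first inequality of (E4), we need only consider segments with $r_l>\gamma(w_{jl})$. On these, $w_{jl}<v_j$ and $r_l\le\gamma(v_j)$. Suppose $v_j\le R$, let $\varepsilon>0$, and put $\theta=\max\{\varepsilon,\gamma(w_{jl})\}$. Once $r\le\theta$, this persists to the end of the segment.

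At the beginning of a continuation $r\le c$, and continuations at least halve $c$ at each tick. So, within a time depending only on $\gamma,R,\varepsilon$, either $r\le\theta$ or there is a restart. Just after that restart, the reachability bound limits $v$, and hence $c$, in terms of $\gamma,R,\varepsilon$. From then on $z\le\theta$. Within a further bounded time, either $c\le\theta$ or there is a second restart, at which $c\le z$. In both cases $r\le\theta$.

Thus $r_l\le\varepsilon$ when $t$ is large in terms of $\gamma,R,\varepsilon$. Lemma 2.2 gives $r_l\le\beta(v_j,t)$ on these segments, as required. ∎

*Proof.* (Theorem 2) The automaton $\mathcal M$ chooses a sampled signal step by step, tests that consecutive values are within $\gamma$, and runs the monitors of $H$. It records the initial values and the running maxima and minima of the combined measures in $C$.

It also has a register $\tau$, initially $1$, which satisfies $2\tau\le\tau'\le\gamma(\tau)$ at ticks and is otherwise constant. Since $2^t\le\tau\le\gamma^t(1)$, the numbers $\tau$ and $1+t$ are within a gain depending only on $\gamma$.

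The negation of $C$ is formed by "and" and "or" from statements $A>\Gamma(B)$ and statements "$p>\Gamma(q)$ at all samples". The former are tested at the end, with $\tau$ in place of $1+t$. Each of the latter has a constant flag which, when set, imposes the test at every sample. Lemmas 5.2 and 5.3 now give (1) ⇔ (3).

The implication (1) ⇒ (2) is immediate. Suppose (1) fails. By the last assertion of Theorem 1, countably many runs suffice for feasibility. They give piecewise linear signals $m^{(0)},m^{(1)},\dots$ whose segments satisfy $H$ with one gain, while no gain works in $C$ for all of them.

Extend each of these signals by a constant for one time unit at both ends, and let its domain be $[0,T_j]$. By the observation on close signals, $H$ still holds with a common gain. Let $M_j\ge1$ bound the components of $m^{(j)}$. For $0\le a\le T_j$ define, componentwise,
$$m^{(j,a)}(s)=\min\{m^{(j)}(s),\theta(s)\},\qquad \theta(s)=M_j(a-s),\qquad 0\le s\le a,$$
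and put $m^{(j,a)}(s)=0$ for $s\ge a$.

We check that these signals satisfy $H$ with a common gain. For $s\le a$, the truncation replaces a combined measure $p$ by $\max\{\min\{p,\theta\},p_0\}$, where $p_0\in\{0,1\}$ is its value at $m=0$. On a segment ending at or after $a$, all the estimates are trivial.

On any other segment, the guard after truncation implies the guard before truncation. Inequalities of types (E1) and (E2), including the reachability bound in (E4), are preserved because $\theta$ decreases. If the segment begins by time $a-1$, its initial value is unchanged, so the inequalities with $\mathcal{KL}$ terms are preserved too. Otherwise its length is at most $1$, and these inequalities reduce to type (E1).

Finally, define measures on $\mathbb R^2$ by $m=0$ for $x_2\le0$, and
$$m(x_1,x_2)=m^{(j,a)}(e^{x_1}),\qquad a=T_j\sin\big(\pi(x_2-j)\big),\qquad j\le x_2\le j+1 .$$
They are locally Lipschitz. Along (2), $e^{x_1}$ increases at unit rate, so the resulting system satisfies $H$ and not $C$. ∎

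*Proof.* (Theorem 3) It is undecidable whether a deterministic two-counter machine halts from zero counters [15]. We may assume that no instruction leads to itself, and that the initial instruction $q_0$ is never re-entered. By determinism, the machine halts exactly when its initial configuration is connected to a halting one in the *undirected* graph of transitions.

For each instruction $q$ take measures $z_q,a_{qi},b_{qi}$, $i=1,2$. Call $q$ *active* if $z_q>\gamma(1)$, and write $\approx$ for "within $\gamma$". The hypotheses are the following properties.

1. At time $0$, $1\le\gamma(a_{qi})$ for all $q,i$. If $q_0$ is active, then $a_{q_0i}\approx1$.
2. Suppose $q$ is active at time $0$ and $q'$ at time $t$, with respective pairs $(a,b)$ and $(a',b')$ for counter $i$. Then $b\le\gamma(a')$, or $b'\le\gamma(a)$, or $(a,b)\approx(a',b')$.
3. Two distinct instructions active at time $0$ are related, in one order or the other, by a transition of the machine. An unchanged counter is expressed by $a\approx a'$, an increment by $b\approx a'$, a decrement by $a\approx b'$, and a zero counter by $a\approx1$.

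The conclusion $C$ is the negation of the following statement: some instruction is active at each time, $b_{qi}>\gamma(a_{qi})$ for all $q,i$ at all times, $q_0$ is active at $0$, and the halting instruction is active at $t$.

Suppose the machine halts. Given $\Gamma$, choose $c_0=1$ and $c_{n+1}>\Gamma(c_n)$, and represent the counter value $n$ by $(c_n,c_{n+1})$. Follow the computation. At each step, load the pairs of the next instruction while its $z$ is zero, keeping $a\ge1$ and $b>\Gamma(a)$. Then raise its $z$ above $\Gamma(1)$ and lower the previous one to zero. All segments satisfy the hypotheses with $\gamma=\mathrm{id}$, and $C$ fails with $\Gamma$. So the implication is false.

Conversely, suppose all segments of a signal satisfy the hypotheses with some $\gamma\ge2\,\mathrm{id}$, and the signal violates $C$ with $\gamma^5$. Consider the pairs carried by active instructions for one counter. If two have left endpoints within $\gamma^3$, or right endpoints within $\gamma^3$, the first two alternatives in hypothesis 2 are impossible.

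Hence $\approx$ is an equivalence relation on these pairs, and $b\approx a'$ defines an injective partial successor map on the classes. The pairs with $a\approx1$ lie in one class, which has no predecessor by hypothesis 1. Its successors can thus be identified with an initial segment of $\mathbb N$.

By continuity, the classes carried by an instruction are constant on each interval of its activity. These intervals form a relatively open cover of $[0,t]$. A chain of overlapping intervals gives, by hypothesis 3, an undirected path from the initial configuration to a halting one. So the machine halts. ∎

## 6 Proof of Theorem 1

### 6.1 Graphs of Inequalities

A *parameter* is a triple $P=(\lambda,\mu,\kappa)$ of nondecreasing unbounded maps $\mathbb N\to\mathbb N$ with $\mu(x)\le x<\lambda(x)\le\kappa(x)$.

We will often choose $\mu$ to grow slowly. A requirement $\mu\circ f\le g$, with $f,g:\mathbb N\to\mathbb N$ and $g\to\infty$, is met by
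$$\mu(z)=\min\big(\{z\}\cup\{g(x):f(x)\ge z\}\big).$$
Finitely many such requirements are met by taking a minimum.

There are four *types* of edge, ordered by $\mathsf s<\mathsf e<\mathsf i<\mathsf g$ (slack, exact, increment, gap). To them correspond the functions
$$F_{\mathsf s}=\mu,\qquad F_{\mathsf e}=\mathrm{id},\qquad F_{\mathsf i}=\lambda,\qquad F_{\mathsf g}=\kappa .$$
The types $\mathsf i$ and $\mathsf g$ are *positive*.

A *graph* is a finite directed graph with typed edges and a vertex $o$ having an $\mathsf e$-edge to every vertex. A *solution* assigns values $c(u)\in\mathbb N$ with $c(o)=0$, such that $F_a(c(u))\le c(v)$ for each edge $u\to v$ of type $a$.

A path may repeat vertices. Its type is the first of $\mathsf g,\mathsf s,\mathsf i$, in that order of priority, which occurs on it, and is $\mathsf e$ if none does. Raising the type of a subpath cannot lower the type of the path. A graph $G$ is *consistent* if it has no closed path of positive type. Its *closure* $\overline G$ has an edge $u\to v$ whenever there is a path, of the largest type of such a path.

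We consider families of sets $R[P]$ which shrink as $P$ increases. Write $R\preceq R'$ if
$$\forall\lambda'\ \exists\lambda\ \ \forall\mu\ \exists\mu'\ \ \forall\kappa'\ \exists\kappa:\qquad R[P]\subseteq R'[P'],$$
and $R\equiv R'$ if this holds in both directions. This relation is transitive. It is preserved by finite unions and, for families of binary relations, by composition and by transitive closure $R\mapsto R^+$.

Call $R$ *viable* if for every $\lambda$ there is $\mu$ such that $R[P]\ne\emptyset$ for every $\kappa$. If $R$ is viable and $R\preceq R'$, then $R'$ is viable.

**Lemma 6.1** Let $U$ be a set of vertices of $G$ containing $o$. If $G$ is consistent, the restrictions to $U$ of its solutions form a family equivalent to the solutions of $\overline G|_U$. Otherwise they form a family equivalent to the empty one.

*Proof.* An inconsistent graph has a simple cycle of positive type. In a consistent graph, largest types are attained on simple paths. Let $K$ be the number of vertices. Take $\lambda=\lambda'$, $\mu'=\mu^K$, and $\kappa$ with $\mu^K\circ\kappa\circ\mu^K\ge\kappa'$. A $P$-solution then satisfies the $P'$-inequality for the type of every simple path or cycle. This proves one direction, and the inconsistent case.

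For the other direction, it suffices to extend a $P'$-solution of $\overline G|_U$ to a $P$-solution on one more vertex $v$. Given $\lambda$, take $\lambda'=\lambda^2$. Given $\mu'$, choose $\mu$ with
$$\mu\circ\lambda\le\mu',\qquad \lambda\circ\mu\le\max\{\mu',\lambda(0)\}.$$
Given $\kappa$, take $\kappa'=\kappa^2$. If $ab$ denotes the type of a path with edge types $a,b$, then
$$F_b(F_a(x))\le\max\{F'_{ab}(x),F'_b(0)\}.$$
Give $v$ the least value allowed by its incoming edges from $U$. An outgoing edge $v\to w$ is then satisfied, because the closure accounts for the paths $u\to v\to w$ and $o\to v\to w$. ∎

Taking $U=\{o\}$ shows that the solutions of a consistent graph form a viable family.

Fix $d\ge1$. A *column* consists of $d$ vertices, one for each *variable*; $(l,j)$ is the vertex of variable $l$ in column $j$. A *diagram* is a consistent closed graph on two columns and $o$, or the symbol $\bot$. It defines a family of binary relations on $\mathbb N^d$, empty for $\bot$. A set of diagrams stands for the union of their relations.

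The product $AB$ is obtained by gluing the right column of $A$ to the left column of $B$, taking the closure, and discarding the middle column. It is $\bot$ if the glued graph is inconsistent or a factor is $\bot$. Diagrams form a semigroup with at most $5^{(2d+1)^2}+1$ elements. By Lemma 6.1, $AB$ is equivalent to the composite relation $A\circ B$, which we read from left to right.

**Lemma 6.2** From a gain automaton one can compute sets of diagrams $\mathcal I,\mathcal A,\mathcal F$ such that it is feasible if and only if $\mathcal I\circ\mathcal A^+\circ\mathcal F$ is viable. In that case it is feasible with registers restricted to powers of $2$.

*Proof.* Write $\lfloor\log_2a\rfloor=a^+-a^-$, with $a^\pm\in\mathbb N$ and one of them zero. Conversely, read such a pair as $2^{a^+-a^-}$. For a reciprocal, exchange the two entries; the resulting error is a factor at most $2$. Translate the tests as follows:
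$$\begin{array}{ll}
a\le b: & a^+\le b^+\ \text{ and }\ b^-\le a^-,\\
2a\le b: & a^++1\le b^+\ \text{ or }\ b^-+1\le a^-,\\
a\le\gamma(b): & \mu(a^+)\le b^+\ \text{ and }\ \mu(b^-)\le a^-,\\
a>\Gamma(b): & \kappa(b^+)\le a^+\ \text{ or }\ \kappa(a^-)\le b^-.
\end{array}$$
The first two tests are preserved by rounding and are translated exactly on powers of $2$. In the third line, each instance of either side implies some instance of the other. Indeed, both say that $a$ is bounded when $b$ is bounded, and that $a\to0$ as $b\to0$. The fourth line is the corresponding statement for negations.

Expand the conditions into disjunctive form and take closures, adding equalities between the two columns for the initial and final conditions. Feasibility becomes the condition for viability with the particular choice $\lambda(x)=x+1$.

This choice implies all others. For a given $\lambda$, apply $\varphi(x)=\lambda^x(0)$ to all values. A solution for $(x+1,\mu,\kappa\circ\varphi)$ becomes a solution for $(\lambda,\tilde\mu,\kappa)$ whenever $\tilde\mu\circ\varphi\le\mu$. ∎

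The central fact is the following.

**Proposition 6.3** For each idempotent diagram $E$ one can compute a set $\mathrm{Acc}(E)$ of diagrams strictly below $E$ such that
$$E^+\equiv E\cup\mathrm{Acc}(E).$$

We first deduce the theorem.

*Proof.* (Theorem 1) Let $\mathcal C$ be the smallest set containing $\mathcal A$ which is closed under products and under $\mathrm{Acc}$. Lemma 6.1 and Proposition 6.3 give $\mathcal C\preceq\mathcal A^+$. For the converse we show, by induction on its size, that every set $\mathcal C$ with these closure properties satisfies $\mathcal C^+\preceq\mathcal C$. This is trivial for the empty set.

Choose a maximal element of $\mathcal C$ for the relation "below". Let $\mathcal D$ be obtained by removing all elements equivalent to it under that relation. Then $\mathcal D$ is an ideal of $\mathcal C$, and contains $\mathrm{Acc}(E)$ for each idempotent $E\in\mathcal C$. By induction, $\mathcal D^+\preceq\mathcal D$.

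Let $R_{A,h}$ be the union of the composite relations of all words over $\mathcal C$ with product $A$ and a factorization tree of height at most $h$. We claim that $R_{A,h}\preceq A\cup\mathcal D$, and use induction on $h$. At a binary node,
$$(A\cup\mathcal D)\circ(B\cup\mathcal D)\preceq AB\cup\mathcal D .$$
At an idempotent node, with $E^*$ the union of $E^+$ and the identity,
$$(E\cup\mathcal D)^+\subseteq E^+\cup(E^*\circ\mathcal D\circ E^*)^+\preceq E\cup\mathcal D\cup\mathcal D^+\preceq E\cup\mathcal D .$$
This proves the claim. Lemma 2.4 bounds $h$, so $\mathcal C^+\preceq\mathcal C$.

Hence $\mathcal A^+\equiv\mathcal C$. The automaton is feasible exactly when some product of members of $\mathcal I,\mathcal C,\mathcal F$, in that order, differs from $\bot$. All computations, including that of $\mathrm{Acc}$ below, take time polynomial in the sizes of the semigroup and of the disjunctive forms. ∎

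### 6.2 Iterating an Idempotent

We set $\mathrm{Acc}(\bot)=\emptyset$, and assume $E\ne\bot$. Let $G_n$ be the graph on columns $0,\dots,n$ formed from $n$ copies of $E$. It is consistent, since $E^n=E$. Call $E$ *homogeneous* if the restriction of every $\overline{G_n}$ to $o$ and any two columns is $E$.

It suffices to treat this case. For any idempotent $E$, the restriction of $\overline{G_n}$ to $o$ and columns $0<a<b<n$ is a diagram $\widehat E$ independent of $a,b,n$. Excursions beyond a column are already recorded by the edges of $\widehat E$ within that column. It follows that $\widehat E$ is homogeneous, and that
$$E\widehat EE=E,\qquad \widehat EE\widehat E=\widehat E .$$
Lemma 6.1, applied to three consecutive steps, gives $E^+\equiv E\cup(E\circ\widehat E^+\circ E)$. Since $E$ and $\widehat E$ are each below the other, we can take $\mathrm{Acc}(E)=E\,\mathrm{Acc}(\widehat E)\,E$.

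Assume from now on that $E$ is homogeneous. A *track* is an edge of $E$ between the two vertices of one variable. It is *forward* if it points from left to right, and *backward* otherwise. For a track $p$, let $p^{\rm in}\to p^{\rm out}$ be its copy between columns $1$ and $2$. We will use the following fact.

**(T)** For each edge $u\to v$ of $E$ between different columns, place $u,v$ in the outer columns of $G_3$. Then there is a path of at least the same type of the form $u\to o\to v$ or $u\to p^{\rm in}\to p^{\rm out}\to v$, with $p$ in the direction from $u$ to $v$.

To see this, realize the edge by a path in $G_{d+2}$. If the path avoids $o$, two of its first visits to the inner columns involve the same variable. Split it there and use homogeneity.

For a set $S$ of tracks of type $\mathsf s$, define a graph $K_S$ on columns $0,1,2,3$, the vertex $o$, and a new vertex $\star$. The value of $\star$ will represent the number of iterations. The graph has

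- copies of $E$ on columns $0,1$ and on columns $2,3$;
- the edge $p^{\rm in}\to p^{\rm out}$ for each track $p\notin S$;
- an $\mathsf s$-edge $p^{\rm in}\to\star$ for each $p\in S$;
- an edge $\star\to p^{\rm out}$, of the type of $p$, for each positive track $p$.

Let $E_S$ be the restriction of $\overline{K_S}$ to $o$ and columns $0,3$, or $\bot$ if $K_S$ is inconsistent. Note that $E_S=EE_SE$. Let $\mathrm{Acc}(E)$ consist of those $E_S$ which are strictly below $E$. Proposition 6.3 follows from the next three lemmas.

**Lemma 6.4** If $E_S$ is not strictly below $E$, then $E_S[P]\subseteq E[P]$ for all $P$.

*Proof.* The edges of $E$ which do not join different columns are present in $E_S$. By (T) and $E_S=EE_SE$, it remains to show that $E_S$ contains each track with at least its type in $E$. This is clear for tracks outside $S$. For a track in $S$, say the forward track of variable $l$, any path $(l,0)\to(l,3)$ in $K_S$ will do.

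By Lemma 2.3, $E_S^j=E$ for some $j\ge1$. So a chain of $j$ copies of $K_S$ contains a path from the leftmost to the rightmost vertex of $l$. Subpaths which avoid the copies of $\star$ are paths in $G_{3j}$, and homogeneity applies to them.

If the path avoids all copies of $\star$, it passes through $o$ or uses the middle edge of a forward track outside $S$. In either case it shortens to a path in $K_S$.

Otherwise, begin with $(l,0)\to(l,1)\to\star$, and follow the given path from its last visit to a copy of $\star$. It enters column $1$ or $2$ of that copy of $K_S$. From column $1$ it must reach $o$, or reach column $2$ by a track outside $S$; the portion before $o$ or that track is replaced by one edge of the left copy of $E$. From column $2$ or $o$, the remainder is replaced by one edge of the right copy. ∎

### 6.3 Necessity

We show that the endpoints of every run obey one of the proposed diagrams.

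**Lemma 6.5** $E^+\preceq E\cup\bigcup_SE_S$.

*Proof.* Runs of one or two steps are covered by $E^2=E$. Given a solution of $G_n$ with $n\ge3$, place its columns $0,1,n-1,n$ in $K_S$, and give $\star$ the value $N=n-3$. The middle part has $N+1$ steps.

Exact tracks are preserved across it. For a positive track of type $a$ with entering value $x$, the exiting value is at least
$$F_a^{N+1}(x)\ge F_a(x+N)\ge\max\{F_a(x),F_a(N)\}.$$

For slack tracks, put $\mu'(x)=\max\{j:\mu^j(x)\ge j\}$. This function is nondecreasing, unbounded, and at most $\mu$. Let $S$ consist of the slack tracks whose entering value $x$ has $\mu'(x)\le N$. For the others, the exiting value is at least $\mu^{N+1}(x)\ge\mu'(x)$. We have a solution of $K_S$ for $(\lambda,\mu',\kappa)$, and Lemma 6.1 applies. ∎

### 6.4 Sufficiency

It remains to construct runs.

**Lemma 6.6** $E_S\preceq E^+$ for every $S$.

*Proof.* We may assume that $K_S$ is consistent. By Lemma 6.1 it suffices to convert a $P'$-solution $c$ of $\overline{K_S}$ into a $P$-solution of some $G_n$ with the same outer columns. We must choose $\lambda'$ from $\lambda$, then $\mu$ from $\mu'$, and then $\kappa'$ from $\kappa$.

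Put $N=c(\star)$, $j_0=3d+1$ and $n=dN+j_0$. Define
$$\Lambda(x)=\lambda^{d(x+j_0)}(x),\qquad \lambda'(x)=\Lambda(dx+j_0).$$
Choose $\mu$ so slowly growing that $\nu=\mu\circ\Lambda$ satisfies
$$\nu(x)\le\max\{x-1,0\},\qquad \nu\le\mu',\qquad \Lambda\circ\nu\le\max\{\mu',\Lambda(0)\}, \tag{3}$$
$$\nu(\Lambda^2(j))\le\frac{j-1}{d}-2\qquad\text{for } j\ge j_0. \tag{4}$$

Call $o$ and the vertices of columns $0,n$ *outer*, and identify them with the corresponding vertices of $K_S$. We consider paths $\pi$ in $G_n$ with no intermediate outer vertex. Let $F_\pi$ be the composition of the edge functions along $\pi$.

*Step 1: a bound for all paths.* A *loop* is a subpath between two different vertices of the same variable. Its *span* is the distance between their columns. By homogeneity, there is a track in the direction of the loop whose type is at least that of the loop. A *block* is a maximal subpath consisting of $\mathsf e$- and $\mathsf i$-edges.

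By consistency, the $\mathsf i$-edges in a block have distinct heads. If $j$ is the largest span of a positive loop in the block, or $0$ if there is none, there are thus at most $d(j+1)$ such edges. The block therefore maps $x$ to at most
$$\Lambda(x)\quad\text{if } j<j_0,\qquad \max\{\Lambda(x),\Lambda(j)\}\quad\text{if } j\ge j_0. \tag{5}$$
By (3) and (5), a path without $\mathsf g$-edges maps $x$ to at most $\Lambda(\max\{x,n\})$.

The $\mathsf g$-edges of any path also have distinct heads. There are at most $d(n+1)$ of them, and at most $d$ if the path has no loop of type $\mathsf g$. So $F_\pi(x)\le B(x,N)$ for a function $B$ determined by $d,\lambda,\kappa$. Choose $\kappa'\ge\max\{\lambda',(\Lambda\circ\kappa)^d\circ\Lambda\}$ such that
$$\kappa'(z)\ge B(x,M)\qquad\text{whenever } \mu'(x)\le z \text{ and } M\le z. \tag{6}$$

Give each inner vertex the largest value $F_\pi(c(u))$ over paths to it from outer vertices $u$. This is a solution provided that
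$$F_\pi(c(u))\le c(v) \tag{7}$$
for every path $\pi$ between outer vertices $u,v$. By symmetry, assume that $v$ is $o$ or lies in the right column.

*Step 2: paths containing a loop of type $\mathsf g$.* Let $l$ be the variable of that loop. We claim that $K_S$ has a path of type $\mathsf g$ from $\star$ to $v$. If the loop is forward, or if $v=o$, this is immediate from homogeneity. Otherwise there is a path of type $\mathsf g$ from $\star$ to $(l,0)$. By (T) it continues either to $v$ or to $\star$, and consistency excludes the latter. Hence $c(v)\ge\kappa'(N)$.

Similarly, by homogeneity and (T), $K_S$ has a path of type $\mathsf g$ from $u$ to $v$, or a path from $u$ to $\star$. So $c(v)\ge\kappa'(c(u))$ or $\mu'(c(u))\le N$. In both cases (6) gives (7).

*Step 3: reduction of the remaining paths.* Now $\pi$ has at most $d$ edges of type $\mathsf g$. For a subpath $\sigma$, define $\widetilde F_\sigma$ like $F_\sigma$, except that each block containing an $\mathsf i$-edge contributes a single factor $\Lambda$. We have the following comparison.

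**(C)** Suppose $\overline{K_S}$ has an edge $\bar u\to\bar v$ of at least the type of $\sigma$. Suppose $\bar v$ has the same variable as the last vertex of $\sigma$, or both are $o$. Then $x\le c(\bar u)$ implies $\widetilde F_\sigma(x)\le c(\bar v)$.

For types $\mathsf e,\mathsf i,\mathsf g$ this follows from the choice of $\lambda'$ and $\kappa'$. For type $\mathsf s$, (3) bounds the value by $\mu'(x)$, unless $\sigma$ ends in a block containing an $\mathsf i$-edge. In that case the bound is $\max\{\mu'(x),\Lambda(0)\}$, and homogeneity supplies a positive edge $o\to\bar v$. This proves (C).

By (5), it suffices to prove $\widetilde F_\sigma(x)\le c(v)$ in two cases:

(a) $\sigma=\pi$ and $x=c(u)$;

(b) $\sigma$ is the part of $\pi$ after a positive loop of span $j\ge j_0$, and $x=\Lambda(j)$.

In case (b), consider the vertices of the loop's variable in $K_S$. Those in columns $2,3$ if the loop is forward, and those in columns $0,1$ if it is backward, have values at least $\lambda'(N)=\Lambda(n)\ge x$.

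Thus (C) applies directly, using an edge in one copy of $E$, with one exception. The exception is that $v$ lies in the right column, and either $u$ lies in the left column in case (a), or the loop is backward in case (b).

*Step 4: the exceptional case.* Put $j=n$ in case (a). In both cases $\sigma$ starts in a column $a\le n-j$. Let $\bar u$ be the vertex of its starting variable in column $0$ of $K_S$, so that $x\le c(\bar u)$.

Among the first visits of $\sigma$ to the columns $a+1,\dots,n-1$, some variable occurs at least $(j-1)/d\ge3$ times. Let $p$ be its forward track. Split $\sigma=\sigma_1\sigma_2\sigma_3$ at the first and last of these occurrences. By homogeneity, $K_S$ has edges $\bar u\to p^{\rm in}$ and $p^{\rm out}\to v$ of at least the types of $\sigma_1$ and $\sigma_3$. If $p\notin S$, then (C) finishes the proof.

Suppose $p\in S$. Every forward loop of this variable then has type $\mathsf s$. So $\sigma_2$ has no $\mathsf g$-edge, and has at least $q=(j-1)/d-1$ edges of type $\mathsf s$. Put $x_1=\widetilde F_{\sigma_1}(x)$. We claim that $\nu(x_1)\le q-1$.

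In case (a), (C) gives $x_1\le c(p^{\rm in})$, and the edge $p^{\rm in}\to\star$ gives $\nu(x_1)\le N\le q-1$.

In case (b), $\sigma_1$ has no $\mathsf g$-edge, since otherwise the closed path from $\star$ through $\bar u$ and $p^{\rm in}$ would have type $\mathsf g$. Hence $x_1\le\Lambda(x)=\Lambda^2(j)$, and the claim is (4).

By (3), each further application of $\nu$ lowers a positive value. The value is therefore $0$ just after the last $\mathsf s$-edge of $\sigma_2$. Apply (C) to the rest of $\sigma$, with $o$ in place of $\bar u$ and $x=0$. This gives $\widetilde F_\sigma(x)\le c(v)$, and proves (7). ∎

## 7 Discussion

The relationships between MES, SIT and the relative boundedness properties established in [9] are instances of a decidable problem, which remains decidable for any number of continuous measures. The proof uses only two operations: combining finitely many inequalities, and repeating a pattern of inequalities. Any further hypothesis which admits a monitor in the sense of Lemma 5.3 can be added without affecting decidability over all systems.

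There are limits to what has been shown. A positive answer applies in particular when $\omega$ is proper, but the counterexamples supplied for a negative answer need not have a proper measure. Properness and local Lipschitz continuity together restrict how fast measures can oscillate, and we do not know whether implications over that smaller class are decidable.

Integral estimates, prescribed gains and discontinuous inputs are outside the language. Uniform limit properties, which bound the minimum of a measure over an interval, are allowed as conclusions but are not among our hypotheses. It would be of interest to locate these cases between Theorems 2 and 3.
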